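# A Short Convergence Proof for a Viscosity Inertial Projection and Contraction Method with a Uniformly Continuous Pseudomonotone Operator

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the strong convergence theorem of Jolaoso and Aphane for pseudomonotone variational inequalities and split common fixed point problems in real Hilbert spaces. Convergence is read off from one descent inequality, with no preliminary bound on the iterates and no auxiliary lemma on real sequences. All parameter values of the original theorem are covered, and the condition on the viscosity parameters is relaxed. Besides the listed hypotheses of that theorem, we assume that the cost operator is uniformly continuous on bounded sets and that the fixed point residuals are demiclosed at zero. The original proof uses both properties, and we show by examples that neither can simply be deleted.

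**Keywords:** variational inequality; pseudomonotone operator; projection and contraction method; demicontractive mapping; line search; strong convergence

## 1. Introduction

Consider a real Hilbert space $H_1$, a nonempty closed convex set $\Omega\subset H_1$ and an operator $A:H_1\to H_1$. The Variational Inequality Problem (VIP) is to

$$\text{find } x\in\Omega \quad\text{such that}\quad \langle Ax,y-x\rangle\ge0\quad\forall y\in\Omega. \tag{1}$$

We write $\mathcal S$ for its set of solutions. Recall that $A$ is

1. $\sigma$-strongly monotone, where $\sigma>0$, if $\langle Ax-Ay,x-y\rangle\ge\sigma\|x-y\|^2$ for all $x,y\in H_1$;
2. pseudomonotone on $\Omega$ if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y\in\Omega$;
3. weakly sequentially continuous on $\Omega$ if $Ax_n$ converges weakly to $Ax$ whenever $\{x_n\}\subset\Omega$ converges weakly to $x$.

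The extragradient method of Korpelevich [1] solves monotone Lipschitz problems with two projections per iteration. The projection and contraction method of He [2] needs only one:

$$\begin{cases} y_n=P_\Omega(x_n-\beta Ax_n),\\ d_n=x_n-y_n-\beta(Ax_n-Ay_n),\\ x_{n+1}=x_n-\eta\,\dfrac{\langle x_n-y_n,d_n\rangle}{\|d_n\|^2}\,d_n.\end{cases} \tag{2}$$

Jolaoso and Aphane [3] combined (2) with a line search, Polyak's inertia [4], Moudafi's viscosity term [5] and Yamada's hybrid steepest descent step [6]. They treated the VIP together with a split common fixed point problem [7,8], namely

$$\text{find } x\in\Gamma:=\{x\in\mathcal S:\ Tx=x,\ U(Dx)=Dx\}, \tag{3}$$

where $T$ and $U$ are demicontractive and $D$ is bounded and linear. Their main result ([3], Theorem 1) states that the iterates converge strongly to a specified point of $\Gamma$.

Their proof first shows that the iterates are bounded. It then distinguishes two cases, according to whether the distance to the solution is monotone. One case is settled by a recursion lemma of the type of Xu [9], and the other by the subsequence lemma of Maingé [10]. We know of no later proof of this particular theorem. The closest general shortcuts are the sequence lemma of Saejung and Yotkaew [11] and the viscosity theorem of Aoyama and Kohsaka [12]. They move the case distinction into an auxiliary result, and they leave the identification of weak cluster points to be done separately. For pseudomonotone operators, that step is usually carried out by perturbing the test point along an auxiliary sequence of directions; see References [3,13,14].

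Our proof removes these ingredients rather than quoting them. Its main features are as follows:

- The iterates are not first shown to be bounded. We examine only the indices at which the distance to the solution fails to drop by a prescribed amount. There, one inequality gives boundedness, vanishing residuals and closeness to the solution. No result of References [9–12] is used.
- One lemma shows both that the line search terminates and that weak cluster points solve (1). It needs no comparison of projection residuals at different stepsizes, and its test points lie on a fixed segment in $\Omega$.
- The viscosity step is handled by strong monotonicity instead of a contraction estimate. This allows a larger range of parameters than in Reference [3].

Two of our assumptions are missing from the list of hypotheses in Reference [3] but are invoked in its proof. Uniform continuity of $A$ is used there for Equation (41), and demiclosedness is used after Equation (56). We state both explicitly, the first only on bounded sets. Section 5 shows that the theorem fails if either is deleted.

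Several ideas below are borrowed. Attention to the indices of insufficient decrease goes back to References [10,11]. Related level-crossing arguments in finite dimensions appear in Solodov [15] and in Barros et al. ([16], Lemma 3.1). The segment argument adapts Minty's device (see Reference [17] for pseudomonotone operators), and using the last rejected stepsize is standard for Armijo rules. Lemma 3 consists essentially of the estimates of References [2,8].

## 2. Preliminaries

Let $H$ be a real Hilbert space. Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$. The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, and for $v\in C$,

$$v=P_Cx\iff\langle x-v,y-v\rangle\le0\quad\forall y\in C. \tag{4}$$

We also use the identity

$$\|\theta x+(1-\theta)y\|^2=\theta\|x\|^2+(1-\theta)\|y\|^2-\theta(1-\theta)\|x-y\|^2. \tag{5}$$

A mapping on $H$ that is uniformly continuous on bounded sets is bounded on every ball, as one sees by dividing each radius into a fixed number of short segments.

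**Definition 1.** *Let $T:H\to H$ have a nonempty fixed point set $\mathcal F(T)$, and let $\varrho\in[0,1)$. We call $T$ $\varrho$-demicontractive if $\|Tx-p\|^2\le\|x-p\|^2+\varrho\|x-Tx\|^2$, or equivalently*

$$(1-\varrho)\|x-Tx\|^2\le2\langle x-Tx,x-p\rangle, \tag{6}$$

*for all $x\in H$ and $p\in\mathcal F(T)$. We call $I-T$ demiclosed at zero if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.*

The following classical facts serve to define the limit of the algorithm.

**Lemma 1.**

*(i) The fixed point set of a demicontractive mapping is closed and convex.*

*(ii) If $A$ is pseudomonotone and weakly sequentially continuous on $\Omega$, then $\mathcal S$ equals the closed convex set $\{p\in\Omega:\langle Ay,y-p\rangle\ge0\ \forall y\in\Omega\}$.*

*(iii) If $G:H\to H$ is $L$-Lipschitz and $\kappa$-strongly monotone, and $C\subset H$ is nonempty, closed and convex, then exactly one $p\in C$ satisfies $\langle Gp,y-p\rangle\ge0$ for all $y\in C$.*

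**Proof.** (i) A point $p$ is fixed if and only if it satisfies (6) for every $x$; for sufficiency take $x=p$. Each of these inequalities is affine in $p$.

(ii) Pseudomonotonicity gives one inclusion. For the other, replace $y$ by $p+s(y-p)$, divide by $s$ and let $s\downarrow0$.

(iii) By (4), for any $t>0$ the solutions are the fixed points of $P_C(I-tG)$. This mapping has Lipschitz constant at most $(1-2t\kappa+t^2L^2)^{1/2}$, so it is a contraction for small $t$. □

## 3. Results

Let $H_1,H_2$ be real Hilbert spaces, let $\Omega\subset H_1$ be nonempty, closed and convex, and let $D:H_1\to H_2$ be bounded and linear. Throughout this section we assume:

(A1) $A:H_1\to H_1$ is pseudomonotone and weakly sequentially continuous on $\Omega$, and uniformly continuous on bounded subsets of $H_1$.

(A2) $T:H_1\to H_1$ is $\varrho_1$-demicontractive, $U:H_2\to H_2$ is $\varrho_2$-demicontractive, and $I-T$ and $I-U$ are demiclosed at zero.

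(A3) $f:H_1\to H_1$ is $k$-Lipschitz, $B:H_1\to H_1$ is $\lambda$-Lipschitz and $\sigma$-strongly monotone, and $\xi>0$, $\nu\ge0$ satisfy $\nu k<\xi\sigma$.

(A4) The set $\Gamma$ in (3) is nonempty.

By (A3), the operator $G:=\xi B-\nu f$ is Lipschitz and $\kappa$-strongly monotone with $\kappa:=\xi\sigma-\nu k$. As in Reference [3], the sequences $\{\delta_n\},\{\theta_n\},\{\zeta_n\},\{\tau_n\}\subset(0,1)$ satisfy:

(C1) $\delta_n\to0$ and $\sum_n\delta_n=\infty$;

(C2) $0<\liminf\theta_n\le\limsup\theta_n<1$;

(C3) $0<\liminf\zeta_n\le\limsup\zeta_n<1-\varrho_1$;

(C4) $\tau_n/\delta_n\to0$.

---

**Algorithm 1** (Jolaoso and Aphane [3])

**Initialization:** Fix $\eta\in(0,2)$, $\rho,\vartheta\in(0,1)$, $\epsilon>0$, $\alpha>3$ and $x_0,x_1\in H_1$. For $n\ge1$, perform the following steps.

**Step 1:** Pick $\alpha_n\in\big[0,\frac{n-1}{n+\alpha-1}\big]$ with $\alpha_n\|x_n-x_{n-1}\|\le\tau_n$, and put $w_n=x_n+\alpha_n(x_n-x_{n-1})$.

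**Step 2:** Let $\beta_n$ be the largest of $1,\rho,\rho^2,\dots$ for which $y_n=P_\Omega(w_n-\beta_nAw_n)$ satisfies

$$\beta_n\|Aw_n-Ay_n\|\le\vartheta\|w_n-y_n\|. \tag{7}$$

**Step 3:** Put

$$d_n=w_n-y_n-\beta_n(Aw_n-Ay_n),\qquad z_n=w_n-\eta\gamma_nd_n,$$

where $\gamma_n=\langle w_n-y_n,d_n\rangle/\|d_n\|^2$ if $d_n\ne0$, and $\gamma_n=0$ otherwise.

**Step 4:** Put $e_n=(I-U)Dz_n$. Let $\mu_n=\min\{\epsilon,(1-\varrho_2)\|e_n\|^2/\|D^*e_n\|^2\}$ if $e_n\neq0$, and $\mu_n=\epsilon$ otherwise. Put

$$\begin{aligned}u_n&=z_n-\mu_nD^*e_n,\\ v_n&=(1-\zeta_n)u_n+\zeta_nTu_n,\\ x_{n+1}&=\delta_n\nu f(x_n)+\theta_nx_n+\big((1-\theta_n)I-\delta_n\xi B\big)v_n.\end{aligned}$$

---

We say that a stepsize $t>0$ is *rejected at* $w$ if $y=P_\Omega(w-tAw)$ satisfies $t\|Aw-Ay\|>\vartheta\|w-y\|$.

**Lemma 2.** *Let $\bar w_n\rightharpoonup q$ in $H_1$, let $t_n\in(0,1]$, and put $\bar y_n=P_\Omega(\bar w_n-t_nA\bar w_n)$. Then $q\in\mathcal S$ under either of the following conditions:*

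*(a) $\|\bar w_n-\bar y_n\|/t_n\to0$;*

*(b) $t_n\to0$, and $t_n$ is rejected at $\bar w_n$ for every $n$.*

*Consequently, the line search in Step 2 terminates.*

**Proof.** Under (b), we have

$$\vartheta\|\bar w_n-\bar y_n\|/t_n<\|A\bar w_n-A\bar y_n\|.$$

The right-hand side is bounded, because $A$ is bounded on bounded sets. Hence $\bar w_n-\bar y_n\to0$. By uniform continuity the right-hand side then tends to zero, so (b) implies (a).

Assume (a). Then $\bar y_n\rightharpoonup q\in\Omega$, $A\bar y_n\rightharpoonup Aq$ and $A\bar w_n-A\bar y_n\to0$. Fix $y\in\Omega$. By (4),

$$\langle A\bar w_n,y-\bar y_n\rangle\ge\langle\bar w_n-\bar y_n,y-\bar y_n\rangle/t_n\to0,$$

so $\liminf\langle A\bar y_n,y-\bar y_n\rangle\ge0$. Suppose that $\langle Aq,y-q\rangle<0$. For $s\in(0,1)$, the point $z=q+s(y-q)=y-(1-s)(y-q)$ lies in $\Omega$ and satisfies

$$\liminf\langle A\bar y_n,z-\bar y_n\rangle\ge-(1-s)\langle Aq,y-q\rangle>0.$$

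Pseudomonotonicity gives $\langle Az,z-\bar y_n\rangle\ge0$ for large $n$, and in the limit $\langle Az,y-q\rangle\ge0$. Letting $s\downarrow0$ yields $\langle Aq,y-q\rangle\ge0$, a contradiction. Thus $q\in\mathcal S$.

Finally, if every power of $\rho$ were rejected at some $w$, then (b) with $\bar w_n\equiv w$ would give $w\in\mathcal S$. But then $P_\Omega(w-Aw)=w$, so the stepsize $1$ is not rejected. □

**Lemma 3.** *The stepsize $\mu_n$ is well defined. For every $p\in\Gamma$,*

$$\|v_n-p\|^2\le\|w_n-p\|^2-\eta(2-\eta)(1-\vartheta^2)\|w_n-y_n\|^2-\zeta_n(1-\varrho_1-\zeta_n)\|u_n-Tu_n\|^2. \tag{8}$$

*Moreover, with $\mu_*:=\min\{\epsilon,(1-\varrho_2)/(1+\|D\|^2)\}$,*

$$\|z_n-w_n\|\le2\|w_n-y_n\|,\qquad\mu_*(1-\varrho_2)\|e_n\|^2\le2\|z_n-u_n\|\,\|z_n-p\|. \tag{9}$$

**Proof.** We omit the index $n$. Inequality (7) says that $\|(w-y)-d\|\le\vartheta\|w-y\|$, which implies $\gamma\ge0$. The vector $\gamma d$ is the orthogonal projection of $w-y$ onto $\mathbb Rd$, so it is at least as close to $w-y$ as $d$ is. By Pythagoras' theorem,

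$$(1-\vartheta^2)\|w-y\|^2\le\|\gamma d\|^2\le\|w-y\|^2. \tag{10}$$

This gives the first part of (9). By (4) and Lemma 1(ii),

$$\langle d,y-p\rangle=\langle w-\beta Aw-y,y-p\rangle+\beta\langle Ay,y-p\rangle\ge0.$$

Hence $\langle\gamma d,w-p\rangle\ge\langle\gamma d,w-y\rangle=\|\gamma d\|^2$, and expanding the square gives

$$\|z-p\|^2\le\|w-p\|^2-\eta(2-\eta)\|\gamma d\|^2. \tag{11}$$

Next, (6) for $U$ gives $(1-\varrho_2)\|e\|^2\le2\langle D^*e,z-p\rangle$. Thus $D^*e\neq0$ whenever $e\ne0$, so $\mu$ is well defined, and clearly $\mu\ge\mu_*$. By the choice of $\mu$,

$$\|z-u\|^2\le\mu(1-\varrho_2)\|e\|^2\le2\langle z-u,z-p\rangle.$$

The last inequality gives the second part of (9), and comparing the outer terms gives $\|u-p\|\le\|z-p\|$. Finally, (6) for $T$ gives

$$\|v-p\|^2=\|u-p-\zeta(u-Tu)\|^2\le\|u-p\|^2-\zeta(1-\varrho_1-\zeta)\|u-Tu\|^2.$$

Together with (10) and (11), these estimates prove (8). □

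Define the residual $r_n\ge0$ by

$$r_n^2=\|x_n-v_n\|^2+\|w_n-y_n\|^2+\|u_n-Tu_n\|^2.$$

**Lemma 4.** *If $x_n\rightharpoonup q$ and $r_n\to0$ along a subsequence, then $q\in\Gamma$.*

**Proof.** All limits are taken along the subsequence. We have $\|x_n-w_n\|\le\tau_n\to0$, and each of $\|w_n-z_n\|$, $\|x_n-v_n\|$, $\|v_n-u_n\|$ is at most $2r_n$. Hence $w_n,z_n,u_n\rightharpoonup q$ and $z_n-u_n\to0$. In particular $Dz_n\rightharpoonup Dq$, and $e_n\to0$ by (9). Demiclosedness now gives $Tq=q$ and $U(Dq)=Dq$.

If $\inf\beta_n>0$, then $q\in\mathcal S$ by Lemma 2(a) with $t_n=\beta_n$. Otherwise, pass to a further subsequence with $1>\beta_n\to0$ and apply Lemma 2(b) with $t_n=\beta_n/\rho$. □

The next inequality does not presuppose that $\{x_n\}$ is bounded.

**Lemma 5.** *Let $p\in\Gamma$ and $a_n=\|x_n-p\|$. There are a constant $c>0$ and a sequence $\omega_n\to0$ such that, for all large $n$,*

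$$a_{n+1}^2\le a_n^2-cr_n^2-\delta_n\Delta_n,\quad\text{where}\quad\Delta_n=2\kappa a_n^2+2\langle Gp,x_n-p\rangle-\omega_n(1+a_n)^2. \tag{12}$$

**Proof.** Write $x_{n+1}=m_n-\delta_ng_n$, with

$$m_n=\theta_nx_n+(1-\theta_n)v_n,\qquad g_n=\xi Bv_n-\nu f(x_n).$$

Since $\|w_n-p\|\le a_n+\tau_n$, it follows from (5), (8), (C2) and (C3) that, for some $c>0$ and all large $n$,

$$\|v_n-p\|\le a_n+\tau_n,\qquad\|m_n-p\|^2\le(a_n+\tau_n)^2-2cr_n^2.$$

Put $M=\|Gp\|+\xi\lambda+\nu k$. Then $\|g_n\|\le M(1+a_n)$, $\|g_n-Gx_n\|\le Mr_n$ and $\|m_n-x_n\|\le r_n$. By the strong monotonicity of $G$,

$$\begin{aligned}\langle g_n,m_n-p\rangle&=\langle Gx_n,x_n-p\rangle+\langle g_n-Gx_n,x_n-p\rangle+\langle g_n,m_n-x_n\rangle\\&\ge\kappa a_n^2+\langle Gp,x_n-p\rangle-2M(1+a_n)r_n.\end{aligned}$$

Expanding $a_{n+1}^2=\|m_n-p-\delta_ng_n\|^2$, we obtain

$$\begin{aligned}a_{n+1}^2\le{}&(a_n+\tau_n)^2-2cr_n^2-2\delta_n\big(\kappa a_n^2+\langle Gp,x_n-p\rangle\big)\\&+4M\delta_n(1+a_n)r_n+M^2\delta_n^2(1+a_n)^2.\end{aligned}$$

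Now use

$$(a_n+\tau_n)^2\le a_n^2+\tau_n(1+a_n)^2,\qquad4M\delta_n(1+a_n)r_n\le cr_n^2+\frac{4M^2}{c}\delta_n^2(1+a_n)^2.$$

This gives (12) with $\omega_n=\tau_n/\delta_n+(1+4/c)M^2\delta_n$, which tends to zero by (C1) and (C4). □

**Theorem 1.** *Assume (A1)–(A4) and (C1)–(C4). Then Algorithm 1 is well defined, and $\{x_n\}$ converges strongly to the unique $p\in\Gamma$ satisfying*

$$\langle(\xi B-\nu f)p,q-p\rangle\ge0\quad\forall q\in\Gamma, \tag{13}$$

*or equivalently $p=P_\Gamma(I-\xi B+\nu f)(p)$.*

**Proof.** The algorithm is well defined by Lemmas 2 and 3. By Lemma 1, $\Gamma$ is closed and convex and (13) has a unique solution $p$. The two descriptions of $p$ agree by (4). Apply Lemma 5 to this $p$, and fix $b>0$. We claim that

$$a_{n+1}^2\le\max\{b,\ a_n^2-\kappa b\,\delta_n\}\quad\text{for all large }n. \tag{14}$$

If not, then by (12) there is a subsequence along which

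$$a_{n+1}^2>b\quad\text{and}\quad\frac{cr_n^2}{\delta_n}+\Delta_n<\kappa b. \tag{15}$$

We argue along this subsequence. Since $\omega_n\to0$, the term $2\kappa a_n^2$ dominates $\Delta_n$ when $n$ and $a_n$ are large, so $\Delta_n<\kappa b$ forces $a_n$ to be bounded. Then $\Delta_n$ is bounded too, and (15) gives $r_n^2=O(\delta_n)\to0$.

Passing to a further subsequence, we have $x_n\rightharpoonup q$, and $q\in\Gamma$ by Lemma 4. Thus $\langle Gp,x_n-p\rangle\to\langle Gp,q-p\rangle\ge0$, and $\Delta_n<\kappa b$ yields $\limsup a_n^2\le b/2$. By (12), also $\limsup a_{n+1}^2\le b/2$. This contradicts (15) and proves (14).

Since $\sum_n\delta_n=\infty$, the inequality $a_{n+1}^2\le a_n^2-\kappa b\delta_n$ cannot hold for all large $n$. Hence (14) gives $a_n^2\le b$ for arbitrarily large $n$, and then, by induction, for all later $n$. As $b>0$ was arbitrary, $x_n\to p$. □

The theorem of Jolaoso and Aphane is a special case.

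**Corollary 1** ([3], Theorem 1, with the regularity used in its proof)**.** *Assume (A1), (A2), (A4) and (C1)–(C4). Let $f$ be a contraction with constant $k$, and let $B$ be $\lambda$-Lipschitz and $\sigma$-strongly monotone. Suppose that $0<\xi<2\sigma/\lambda^2$, $\nu\ge0$ and*

$$\nu k<\bar\tau:=1-\sqrt{1-\xi(2\sigma-\xi\lambda^2)}.$$

*Then the conclusion of Theorem 1 holds.*

**Proof.** We may assume $H_1\ne\{0\}$, so that $\sigma\le\lambda$. Then $1-\xi(2\sigma-\xi\lambda^2)\ge(1-\xi\sigma)^2$. Hence $\bar\tau\le\xi\sigma$, and (A3) holds. □

**Remark 1.** The proof also covers two situations that the statement in Reference [3] allows but its argument does not reach. First, the recursion in ([3], Lemma 12) is usable only when $2\nu k<\bar\tau$. Second, the left-hand side of ([3], Equation (48)) vanishes whenever $\mu_n$ equals the quotient in Step 4, and then gives no information on $e_n$. Here $e_n\to0$ comes instead from (9) and the term $\|x_n-v_n\|$ in the residual.

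## 4. Application

Let $\Psi_1$ and $\Psi_2$ be maximal monotone operators on $H_1$ and $H_2$. The split null point problem asks for $x$ with $0\in\Psi_1x$ and $0\in\Psi_2(Dx)$. As in Reference [3], it can be solved jointly with (1) by means of resolvents.

We use two standard facts [18]. For $s>0$, the resolvent $(I+s\Psi)^{-1}$ of a maximal monotone operator $\Psi$ is everywhere defined and nonexpansive, and its fixed points are the zeros of $\Psi$. For every nonexpansive self-mapping $T$ of a Hilbert space, $I-T$ is demiclosed at zero.

**Theorem 2.** *Assume (A1), (A3) and (C1)–(C4), with $\varrho_1=\varrho_2=0$. Suppose that $\Gamma=\{x\in\mathcal S:0\in\Psi_1x,\ 0\in\Psi_2(Dx)\}$ is nonempty, and let $s>0$. Then Algorithm 1 with $T=(I+s\Psi_1)^{-1}$ and $U=(I+s\Psi_2)^{-1}$ converges strongly to the unique $p\in\Gamma$ satisfying (13).*

**Proof.** The two facts give (A2) and identify $\Gamma$ with the set in (3). Apply Theorem 1. □

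## 5. Examples

The following examples concern the two assumptions that are used but not listed in Reference [3].

**Example 1** (Demiclosedness cannot be deleted)**.** Let $H_1=H_2=\Omega=\mathbb R$, $A=0$ and $D=U=I$. Put $Tx=0$ for $x\le1$ and $Tx=1$ for $x>1$. Then $\mathcal F(T)=\{0\}$ and $|Tx|\le|x|$, so $T$ is $0$-demicontractive and $\Gamma=\{0\}$.

Take $f=0$, $\nu=0$, $\xi=1$, $Bx=(x-1)/2$, $\alpha_n=0$, $\theta_n=\zeta_n=1/2$ and $x_0=x_1=2$, with any admissible $\delta_n$ and $\tau_n$. Every hypothesis of Corollary 1 holds except the demiclosedness of $I-T$. By induction, $x_n>1$ and

$$x_{n+1}-1=\frac{3-\delta_n}{4}(x_n-1).$$

Hence $x_n\to1\notin\Gamma$. Interchanging $T$ and $U$ and taking $\epsilon=1/2$ produces the same sequence, so the assumption on $I-U$ cannot be deleted either.

**Example 2** (Uniform continuity cannot be deleted)**.** Let $H_1=H_2$ have an orthonormal basis $\varphi,\varphi_0,\varphi_1,\dots$, and let $T=U=D=I$. Define $h:\mathbb R\to H_1$ by $h(t)=0$ for $t\le0$, $h(\rho^j)=\varphi_j$ for $j\ge0$, and $h(t)=\varphi_0$ for $t\ge1$, with $h$ affine on each interval $[\rho^{j+1},\rho^j]$. Then $h$ is weakly continuous, $\|h(t)\|\le1$ and $h(t)\perp\varphi$. Put

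$$\Omega=\{t\varphi:0\le t\le1\},\qquad Ax=h(\langle x,\varphi\rangle)-\varphi.$$

The operator $A$ is weakly sequentially continuous on $H_1$ and monotone on $\Omega$, and $\Gamma=\{\varphi\}$. If $x_0=x_1=0$, then $w_1=0$, and the trial point for the stepsize $\rho^j$ is $\rho^j\varphi$. The test (7) becomes $\rho^j\le\vartheta\rho^j$, which fails for every $j$. Thus the algorithm never produces $x_2$.

The same failure occurs for an operator that is monotone on all of $H_1$ and weakly sequentially continuous on $\Omega$. Keep the values of $A$ on the line $\mathbb R\varphi$, and elsewhere use the gradient of the convex function $\operatorname{dist}(x,\mathbb R\varphi)-\langle x,\varphi\rangle$. The resulting operator is a selection of the subdifferential of this function, and hence is monotone.

## 6. Conclusions

The strong convergence theorem of Jolaoso and Aphane follows from the descent inequality (12), applied only at the indices of insufficient decrease. The argument needs no separate proof of boundedness and no lemma on real sequences. It covers all the original parameters, and it permits any $k$-Lipschitz viscosity mapping with $\nu k<\xi\sigma$. Like the original proof, it relies on demiclosedness and on uniform continuity, here only on bounded sets. Neither assumption can be deleted, although we do not claim that they are the weakest possible.
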